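\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hS}{\widehat S}

\begin{document}
\title{A classification of inexact block diagonal and triangular preconditioners for double and multiple saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the preconditioners for symmetric block tridiagonal saddle point matrices in which every approximate Schur complement carries an arbitrary sign and every coupling block is kept on at most one side of the diagonal. The approximations are only assumed to be symmetric positive definite and spectrally equivalent to the Schur complements, with constant $\kappa$. For each fixed block pattern we study the number of GMRES steps needed to halve the residual in the natural norm, in the worst case over problems of all sizes. We prove that for large $\kappa$ this number is polynomial in $\kappa$, or exponential in a power of $\kappa$, or infinite. A parity condition and a system of linear inequalities in two unknowns decide which case holds, and all three occur. In particular, spectral equivalence of the blocks does not imply convergence independent of the dimension. A published block triangular preconditioner whose exact version terminates in four steps can make GMRES stagnate for arbitrarily many steps when only its last block is inexact. In that setting the sharp threshold is $\kappa=3+2\sqrt2$.
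\end{abstract}

\section{Introduction}
The subject of this paper is the convergence of GMRES for the double saddle point system
\begin{equation}\label{dsp}
\cA w\equiv\begin{pmatrix}A&B^T&0\\B&0&C^T\\0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\g\\h\end{pmatrix},
\end{equation}
and for its analogues with any number of blocks. Here $A$ is symmetric positive definite (SPD), and $B$ and $C$ have full row rank. Applications to optimal control and poroelasticity are described in \cite{SZ,CJL,BFM}.

Put $S=BA^{-1}B^T$ and $X=CS^{-1}C^T$. Huang and Ma \cite{HM} studied the preconditioner $\mathcal P_D=\mathrm{diag}(A,S,X)$. Xie and Li \cite{XL} introduced, among others,
\[
\mathcal P_1=\begin{pmatrix}A&0&0\\B&-S&C^T\\0&0&-X\end{pmatrix},\qquad
\mathcal P_2=\begin{pmatrix}A&0&0\\B&-S&C^T\\0&0&X\end{pmatrix}.
\]
Balani Bakrani, Bergamaschi, Mart\'inez and Hajarian \cite{BBMH} added
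\[
\cQ_1=\begin{pmatrix}A&B^T&0\\0&-S&0\\0&0&X\end{pmatrix},\quad
\cQ_2=\begin{pmatrix}A&B^T&0\\0&S&C^T\\0&0&-X\end{pmatrix},\quad
\cQ_{3,\pm}=\begin{pmatrix}A&B^T&0\\0&-S&C^T\\0&0&\pm X\end{pmatrix},
\]
as well as preconditioners $\cQ_4,\cQ_5$ of constraint type. With exact blocks, each of these makes GMRES terminate in a few steps. In practice $A,S,X$ are replaced by approximations $\widehat A,\hS,\widehat X$, and the experiments in \cite{BBMH} show that the variants then behave quite differently. That paper bounds the eigenvalues for the inexact $\cQ_{3,+}$ and leaves the other variants open. Behind this lies a basic question. \emph{For which of these preconditioners do spectrally equivalent blocks guarantee an iteration count independent of the dimension?}

For SPD preconditioners eigenvalue bounds suffice, and they are well developed \cite{SZ,BG,PP,BMPP}. For inexact triangular preconditioners, eigenvalue bounds are given in \cite{Sim,Notay} for two blocks and in \cite{BBMH,BFM,LH} for three. In general, however, eigenvalues do not control GMRES \cite{GPS}. The residual bounds in \cite{Kla,LW,CG} rest on a special inner product or on the field of values, and need scaling or smallness conditions. The choice of signs has been studied for two blocks in \cite{FRSW,SSR,GLR}. Closest to our question is the work of Cai, Ju and Li \cite{CJL}. They compare sign choices for block tridiagonal systems with \emph{exact} Schur complements and recommend those that give a positive stable matrix.

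We answer the question for any number of blocks, any signs, and any way of keeping each coupling block above the diagonal, keeping it below, or dropping it. Theorem~\ref{main} shows that there are exactly three worst-case behaviors as the spectral equivalence constant grows: polynomial, exponential, and complete stagnation. Of the preconditioners displayed above, $\cQ_2$ is of the third kind and all the others are of the first. The exponential behavior occurs already for block diagonal preconditioners with four blocks. To our knowledge, the classification and the existence of the last two behaviors in this family are new.

The main idea is to describe a complex number $\lambda$ by the angles of the triangle with vertices $0,1,\lambda$. In these coordinates, the nonreal numbers that an energy identity excludes from the spectrum form a finite union of convex polygons. The behavior of GMRES depends on how one of the polygons touches the two lines that represent $\lambda=0$ and $\lambda=\infty$. The energy identity extends the separation into real and imaginary parts used in \cite{Sim,BBMH}. The principle that polynomial iterations need a path from $0$ to $\infty$ outside the spectrum is classical \cite{Nev}.

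Section~\ref{s2} defines the preconditioners and states the classification. The upper bounds are proved in section~\ref{s3} and the lower bounds in section~\ref{s4}. Section~\ref{s5} gives explicit constants for \eqref{dsp}, and section~\ref{s6} contains concluding remarks.

\section{Block preconditioners and their classification}\label{s2}
We write $\sigma(\cdot)$ for the spectrum and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Fix $N\ge1$ and a set $J\subset\{0,\dots,N\}$ with $0\in J$. Let
\[
\cA=\begin{pmatrix}A_0&B_1^T\\B_1&-A_1&\ddots\\&\ddots&\ddots&B_N^T\\&&B_N&(-1)^NA_N\end{pmatrix},\qquad
\cQ=\begin{pmatrix}\varepsilon_0\hS_0&u_1B_1^T\\l_1B_1&-\varepsilon_1\hS_1&\ddots\\&\ddots&\ddots&u_NB_N^T\\&&l_NB_N&(-1)^N\varepsilon_N\hS_N\end{pmatrix}.
\]
All blocks are real. The $A_k$ are symmetric positive semidefinite, with $A_k=0$ for $k\notin J$, and the $\hS_k$ are SPD. The coefficients satisfy
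\[
\varepsilon_k\in\{1,-1\},\qquad l_k,u_k\in\{0,1\},\qquad m_k:=l_k+u_k\le1 .
\]
We call $(N,J,\varepsilon,l,u)$ the \emph{pattern}. System \eqref{dsp} has $N=2$ and $J=\{0\}$. Since $m_k\le1$, the matrix $\cQ$ is block triangular up to a permutation, and applying $\cQ^{-1}$ takes one solve with each $\hS_k$.

As in \cite{BBMH}, we compare $\hS_k$ with $\tilde S_0=A_0$ and $\tilde S_k=A_k+B_k\hS_{k-1}^{-1}B_k^T$. The class $\cC(\kappa)$ consists of all problems $(\cA,\cQ)$ with the given pattern, and with arbitrary block sizes, such that
\begin{equation}\label{equiv}
\sigma(\hS_k^{-1}\tilde S_k)\subset[1/\kappa,\kappa],\qquad k=0,\dots,N.
\end{equation}
We use right preconditioned GMRES in the norm $\|\mathcal D^{-1/2}r\|$, where $\mathcal D=\mathrm{diag}(\hS_0,\dots,\hS_N)$. Multiplying $\cA$ and $\cQ$ on both sides by $\mathcal D^{-1/2}$ preserves the pattern and \eqref{equiv}, and makes this norm Euclidean. From now on we may therefore assume
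\begin{equation}\label{norm}
\hS_k=I,\qquad \kappa^{-1}I\preceq A_k+B_kB_k^T\preceq\kappa I\qquad(B_0=0).
\end{equation}
With $\cT=\cA\cQ^{-1}$, the residuals satisfy $\|r_j\|=\min_{q\in\mathbb P_j}\|q(\cT)r_0\|$, where $\mathbb P_j$ is the set of real polynomials of degree at most $j$ with $q(0)=1$. Define
\[
W(\kappa)=\min\bigl\{j:\ \|r_j\|\le\tfrac12\|r_0\|\ \text{ for all problems in $\cC(\kappa)$ and all real $r_0$}\bigr\},
\]
with $W(\kappa)=\infty$ if there is no such $j$. The function $W$ is nondecreasing. When it is finite, $\|r_j\|\le2^{-\lfloor j/W\rfloor}\|r_0\|$, also if GMRES is restarted every $W$ steps.

The classification uses two conditions on the pattern. The first is
\begin{equation}\tag{P}
\varepsilon_k\text{ is constant on the even indices, or constant on the odd indices.}
\end{equation}
For the second, let $\cI$ be the set of real $p>1$ for which there are real $v_0,\dots,v_N$ with
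\begin{equation}\label{LP}
v_{k-1}+v_k=p-m_k\quad(1\le k\le N),\qquad
v_k\in\begin{cases}
[0,\,p-1],&\varepsilon_k=1,\ k\in J,\\
[-1,\,p-1],&\varepsilon_k=1,\ k\notin J,\\
[p-1,\,p],&\varepsilon_k=-1,\ k\in J,\\
[p-1,\,2p-1],&\varepsilon_k=-1,\ k\notin J.
\end{cases}
\end{equation}
These are linear inequalities in the two unknowns $p$ and $v_0$. Hence $\cI$ is an interval, possibly a single point or empty.

\begin{Theorem}\label{main}
For every pattern there are constants $C$ and $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(I)] If $\cI$ has positive length and (P) holds, then $\kappa/C\le W(\kappa)\le\kappa^C$.
\item[(II)] If $\cI$ is a single point, or if $\cI\neq\emptyset$ and (P) fails, then $\exp(\kappa^{1/C})\le W(\kappa)\le\exp(\kappa^C)$.
\item[(III)] If $\cI=\emptyset$, then $W(\kappa)=\infty$. Moreover, for every $j$ there are a problem in $\cC(\kappa_0)$ of order at most $2(N+1)(j+1)$ and a real $r_0\ne0$ such that $\|r_j\|=\|r_0\|$.
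\end{enumerate}
\end{Theorem}

We speak of patterns of type I, II and III. Before proving Theorem~\ref{main}, we evaluate the criterion for the usual families.

\begin{Theorem}\label{families}
The following statements hold for every $J$.
\begin{enumerate}
\item[(a)] A block diagonal pattern (all $m_k=0$) is of type I if (P) holds, and of type II otherwise.
\item[(b)] A pattern with all $m_k=1$ and $\varepsilon_0=1$ is of type I if all indices with $\varepsilon_k=-1$ have the same parity, and of type III otherwise.
\item[(c)] A pattern with all $\varepsilon_k=1$ is of type I.
\item[(d)] A pattern with $N=2$ and $\varepsilon_0=1$ is of type III if $\varepsilon_2=-1$, $m_2=1$ and $(\varepsilon_1,m_1)\ne(1,1)$. Otherwise it is of type I.
\end{enumerate}
\end{Theorem}

\begin{proof}
Note that the value $v_k=p-1$ is allowed for either sign.

(a) Taking $p=2$ and all $v_k=1$ shows that $\cI\ne\emptyset$. If the signs are constant on one parity class, take $v_k=1$ on it and $v_k=p-1$ on the other. This solves \eqref{LP} for $p\ge2$ if the constant sign is $1$, and for $1<p\le2$ if it is $-1$.

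(b) If one parity class has only positive signs, take $v_k=0$ on it and $v_k=p-1$ on the other, for any $p>1$. Otherwise, the common value of the even $v_k$ must be $p-1$, since both signs occur at even indices. All odd $v_k$ then vanish, which is not allowed at an index with $\varepsilon_k=-1$.

(c) Take $v_0=p/2$. Then $|v_k-p/2|\le N$, so every large $p$ belongs to $\cI$.

(d) Condition (P) holds, as there is only one odd index. Put $v=(1-m_1,\,p-1,\,1-m_2)$. If $\varepsilon_2=1$, this solves \eqref{LP} for $p\ge2$. Let $\varepsilon_2=-1$. For $(m_1,m_2)=(1,0)$ the same $v$ works for $1<p\le2$. For $(m_1,m_2)=(0,1)$, any solution would have $v_2=v_0-1\le p-2$, so $\cI=\emptyset$. The other two cases are covered by (a) and (b).
\end{proof}

\begin{Remark}
By (d), the inexact versions of $\mathcal P_D,\mathcal P_1,\mathcal P_2,\cQ_1$ and $\cQ_{3,\pm}$ are of type I, although several of them produce negative eigenvalues. The preconditioner $\cQ_2$ has $\varepsilon=(1,-1,-1)$ and is of type III. By (a), $\mathrm{diag}(\hS_0,\hS_1,-\hS_2,-\hS_3)$ is of type II, and changing its last sign makes it of type I. By (b), only $2^{\lfloor N/2\rfloor}+2^{\lceil N/2\rceil}-1$ of the $2^N$ sign choices for a full triangular preconditioner with $\varepsilon_0=1$ avoid type III.
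\end{Remark}

\begin{Remark}
One may compare $\hS_k$ with the exact Schur complements $S_0=A_0$, $S_k=A_k+B_kS_{k-1}^{-1}B_k^T$ instead. By induction on $k$, either hypothesis with constant $\kappa$ implies the other with constant $\kappa^{N+1}$, so the division into three types is the same. All our lower bounds use $\hS_k=I$, and so they also hold for GMRES in the unweighted Euclidean norm.
\end{Remark}

\section{Resolvent analysis and upper bounds}\label{s3}
In sections~\ref{s3} and~\ref{s4}, the letter $C$ denotes constants that depend only on the pattern and may change from line to line. We assume $\kappa\ge2$ in the estimates.

For $\lambda\ne1$ put $\mu=1-\lambda$ and $\nu_k=\mu^{l_k}\bar\mu^{-u_k}$. Given $\omega_0\in\mathbb C$, define $\omega_1,\dots,\omega_N$ by
\begin{equation}\label{omega}
\nu_k\omega_k=\bar\omega_{k-1}.
\end{equation}
We call a nonreal number $\lambda$ \emph{free} if there is $\omega_0\ne0$ such that
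\begin{equation}\label{free}
\Re(\omega_k)\ge0\quad(k\in J),\qquad -\varepsilon_k\Re(\lambda\omega_k)\ge0\quad(0\le k\le N).
\end{equation}
The set of free points depends only on the pattern and is symmetric about the real axis.

\begin{Lemma}\label{res}
For every problem in $\cC(\kappa)$ we have $\|\cT\|,\|\cT^{-1}\|\le\kappa^C$. If $\lambda$ is free, then $\lambda\notin\sigma(\cT)$ and
\[
\|(\lambda I-\cT)^{-1}\|\le H^C,\qquad H=\kappa+|\lambda|+|\Im(\lambda)|^{-1}.
\]
\end{Lemma}

\begin{proof}
The matrix $\cQ$ is a diagonal matrix of signs times $I+\mathcal N$, where $\mathcal N^{N+1}=0$. With \eqref{norm} this gives $\|\cA\|,\|\cQ\|,\|\cQ^{-1}\|\le\kappa^C$. Since $(\cT-\lambda I)^{-1}=\cQ(\cA-\lambda\cQ)^{-1}$, it remains to bound $x$ in terms of $f=(\cA-\lambda\cQ)x$. The block rows of this equation are
\begin{equation}\label{rows}
\mu^{l_k}B_kx_{k-1}+(-1)^k(A_k-\varepsilon_k\lambda I)x_k+\mu^{u_{k+1}}B_{k+1}^Tx_{k+1}=f_k,
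\end{equation}
where terms with indices out of range are omitted.

Let $\lambda$ be free and normalize $|\omega_0|=1$. As $1/H\le|\mu|\le H$, we have $H^{-N}\le|\omega_k|\le H^N$. Multiply \eqref{rows} by $(-1)^k\omega_kx_k^*$, sum over $k$ and take real parts. By \eqref{omega} the coupling terms cancel, and we obtain
\begin{equation}\label{energy}
\sum_k\bigl(\xi_k\,x_k^*A_kx_k+\zeta_k\|x_k\|^2\bigr)\le H^C\|x\|\|f\|,
\end{equation}
where $\xi_k=\Re(\omega_k)$ and $\zeta_k=-\varepsilon_k\Re(\lambda\omega_k)$. All terms on the left are nonnegative. For $k\in J$ we have
\[
|\omega_k|\le\xi_k+\frac{|\lambda|\xi_k+\zeta_k}{|\Im(\lambda)|}\le2H^2(\xi_k+\zeta_k),\qquad x_k^*A_kx_k\le\kappa\|x_k\|^2 .
\]
Hence \eqref{energy} yields $x_k^*A_kx_k\le H^C\|x\|\|f\|$. For $k\notin J$ this bound is trivial.

Now \eqref{norm} gives $\|x_k\|^2\le\kappa(x_k^*A_kx_k+\|B_k^Tx_k\|^2)$. Row $k-1$ of \eqref{rows} gives
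\[
\|B_k^Tx_k\|\le H^C\bigl(\|f\|+\|x_{k-1}\|+\|x_{k-2}\|\bigr).
\]
Also $\|f\|^2\le H^C\|x\|\|f\|$, since $\|f\|\le H^C\|x\|$. Induction on $k$, starting from $B_0=0$, shows that $\|x_k\|^2\le H^C\|x\|\|f\|$ for all $k$. Thus $\|x\|\le H^C\|f\|$.

For $\lambda=0$ take all $\omega_k=1$ and $H=\kappa$. Then \eqref{energy} bounds $x_k^*A_kx_k$ directly, and the same induction applies.
\end{proof}

We next describe the free points. For $\Im(\lambda)>0$, let $a,b,c$ be the angles of the triangle with vertices $1,0,\lambda$, taken at these vertices in this order. Then
\begin{equation}\label{sines}
\arg\lambda=b,\qquad\arg\mu=-a,\qquad|\lambda|:|\mu|:1=\sin a:\sin b:\sin c .
\end{equation}
The map $\lambda\mapsto(a,b,c)$ is a homeomorphism of the upper half-plane onto the interior of
\[
\Delta=\{(a,b,c):a,b,c\ge0,\ a+b+c=\pi\}.
\]
By an \emph{open side} of $\Delta$ we mean a side without its endpoints.

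Write $\omega_k=i|\omega_k|e^{-i\theta_k}$. Since $\Re(\omega_0)\ge0$ is required and $\arg\nu_k=-m_ka$, we may take
\begin{equation}\label{theta}
\theta_0\in[0,\pi],\qquad\theta_{k-1}+\theta_k=\pi-m_ka .
\end{equation}
Conditions \eqref{free} become $\sin\theta_k\ge0$ for $k\in J$, and $\varepsilon_k\sin(\theta_k-b)\le0$ for all $k$. Equivalently, for some $w\in\mathbb Z^{N+1}$ with $w_0=0$,
\begin{equation}\label{poly}
\theta_k-2\pi w_k\in I_k(b):=\begin{cases}
[0,\,b],&\varepsilon_k=1,\ k\in J,\\
[b-\pi,\,b],&\varepsilon_k=1,\ k\notin J,\\
[b,\,\pi],&\varepsilon_k=-1,\ k\in J,\\
[b,\,b+\pi],&\varepsilon_k=-1,\ k\notin J.
\end{cases}
\end{equation}
Let $\Pi_w$ be the set of points of $\Delta$ at which \eqref{theta} and \eqref{poly} have a solution. It is a projection of a compact polytope, so it is a closed convex polygon, possibly degenerate or empty. Only finitely many $\Pi_w$ are nonempty. A point of the upper half-plane is free if and only if its angles lie in one of them.

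\begin{Lemma}\label{sides}
The polygon $\Pi_0$ contains $O=(0,\pi/2,\pi/2)$. It meets the side $a=0$ in a segment of positive length if (P) holds, and only at $O$ otherwise. It meets the open side $c=0$ exactly at the points with $a=\pi/p$, $p\in\cI$.
\end{Lemma}

\begin{proof}
At $a=0$ we have $\theta_k=\theta_0$ for even $k$ and $\theta_k=\pi-\theta_0$ for odd $k$. These lie in $[0,\pi]$, so \eqref{poly} with $w=0$ reduces to $\varepsilon_k(\theta_k-b)\le0$. This holds for $\theta_0=b=\pi/2$. If (P) fails, it forces $\theta_0=b=\pi-\theta_0$. If the signs are constant on one parity class, choose $\theta_k=b$ on the other. The remaining condition is either $b\ge\pi/2$ or $b\le\pi/2$.

On the open side $c=0$, put $p=\pi/a$ and $v_k=\theta_k/a$. Then $b/a=p-1$, and \eqref{theta}, \eqref{poly} with $w=0$ become \eqref{LP}.
\end{proof}

The next lemma is a quantitative form of Runge's theorem, proved by the standard chain of three circles inequalities. For a closed disc $D$, we denote by $tD$ the concentric disc with $t$ times the radius.

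\begin{Lemma}\label{chain}
Let $\cT$ be a real matrix with $\|\cT\|\le\Lambda$, and let $\Lambda,M\ge1$. Let $D_0,\dots,D_n$ be closed discs with
\[
D_0\subset\{|z|\ge2\Lambda\},\qquad D_{i+1}\subset2D_i,\qquad0\in D_n .
\]
Suppose that $\|(zI-\cT)^{-1}\|\le M$ on every $4D_i$. Then for each $j\ge1$ there is $q\in\mathbb P_j$ with $\|q(\cT)\|\le\Lambda M\,2^{-j/2^n}$.
\end{Lemma}

\begin{proof}
Let $d$ be the distance from $\cT^{-1}$ to the complex span of $I,\cT,\dots,\cT^{j-1}$. By duality, there is a linear functional $\ell$ of norm at most $1$ that vanishes on this span and satisfies $\ell(\cT^{-1})=d$. Put $\phi(z)=\ell((zI-\cT)^{-1})/M$. The Neumann series gives $|\phi|\le2^{-j}$ on $D_0$, and $|\phi|\le1$ on every $4D_i$. By Hadamard's three circles theorem,
\[
\max_{D_{i+1}}|\phi|\le\max_{2D_i}|\phi|\le\bigl(\max_{D_i}|\phi|\bigr)^{1/2}.
\]
Therefore $d=M|\phi(0)|\le M2^{-j/2^n}$. Take $q(z)=1-zs(z)$, where $s(\cT)$ attains the distance $d$. Replacing the coefficients of $q$ by their real parts does not increase $\|q(\cT)\|$.
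\end{proof}

\begin{Theorem}\label{upper}
If $\cI\ne\emptyset$, then $W(\kappa)\le\exp(\kappa^C)$. If the pattern is of type I, then $W(\kappa)\le\kappa^C$.
\end{Theorem}

\begin{proof}
Let $\Lambda=\kappa^C$ bound $\|\cT\|$ and $\|\cT^{-1}\|$. The resolvent is then bounded by $2\Lambda$ on $|z|\le1/(2\Lambda)$. By Lemma~\ref{chain}, a chain of discs valid for all of $\cC(\kappa)$ gives
\begin{equation}\label{Wn}
W(\kappa)\le1+2^n\log_2(2\Lambda M).
\end{equation}

\textbf{Case I.} $\cI\neq\emptyset$. Fix $p\in\cI$. By Lemma~\ref{sides} and convexity, $\Pi_0$ contains the segment from $O$ to $(\pi/p,\pi-\pi/p,0)$. By \eqref{sines}, the corresponding free points are
\[
\lambda(a)=i\,e^{i(p/2-1)a}\,\frac{\sin a}{\cos(pa/2)},\qquad0<a<\pi/p .
\]
Their modulus increases from $0$ to $\infty$, and their argument moves monotonically from $\pi/2$ to $\pi-\pi/p$. The part of this curve with $|\lambda|\le3\Lambda$ thus has length at most $C\Lambda$, and $\Im(\lambda)\ge|\lambda|/C$ on it. By Lemma~\ref{res} and the bound near $0$, the resolvent is at most $M_0=\kappa^C$ on this arc. Hence it is at most $2M_0$ within distance $1/(2M_0)$ of the arc. Take discs of radius $1/(8M_0)$ with centers spaced along the arc by that arc length. Then $n\le C\Lambda M_0$, and \eqref{Wn} gives the first bound.

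\textbf{Case II.} The pattern is of type I. By Lemma~\ref{sides}, $\Pi_0$ contains segments of both sides $a=0$ and $c=0$. It therefore has interior points, and it contains a neighborhood in $\Delta$ of the midpoint of each segment. By \eqref{sines}, its interior corresponds to a connected open set of free points that contains two sectors
\[
\{0<|\lambda|<\rho,\ |\arg\lambda-b_0|<\rho\},\qquad\{|\lambda|>1/\rho,\ |\arg\lambda-b_\infty|<\rho\}
\]
for some $\rho>0$. Fix a path from $\infty$ to $0$ in this set, made of a ray on the axis of the second sector, a compact polygonal arc, and a segment on the axis of the first. There is a fixed $\eta\in(0,1/8]$ with the following property: for each $z\ne0$ on the path, all $\lambda$ with $|\lambda-z|\le4\eta|z|$ are free and satisfy $\Im(\lambda)\ge\eta|z|$.

Start at a point of the ray with $3\Lambda\le|z_0|\le C\Lambda$. Give the disc centered at $z_i$ the radius $\rho_i=\eta\max\{|z_i|,1/(4\Lambda)\}$. Advance along the path by arc length $\rho_i/2$, and stop when the disc contains $0$. Then $D_{i+1}\subset2D_i$. The resolvent is at most $\kappa^C$ on $4D_i$, by Lemma~\ref{res} if $|z_i|\ge1/(4\Lambda)$ and by the bound near $0$ otherwise.

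On the two straight parts, each step with $|z_i|\ge1/(4\Lambda)$ multiplies the modulus by $1-\eta/2$. There are at most $C$ other steps. Thus $n\le C\log\Lambda$, and \eqref{Wn} gives the second bound.
\end{proof}

\section{Eigenvalue analysis and lower bounds}\label{s4}
We now show that every point other than $0$ and $1$ outside the closure of the free set is an eigenvalue of some problem, with $\kappa$ locally bounded. This must include real points, because a curve around the origin has to cross the real axis.

We use three standard facts from \cite[Chapter 2]{BCR}. A set defined from semialgebraic sets by a first order formula is semialgebraic (Tarski--Seidenberg). The connected components of a semialgebraic set are semialgebraic. A real valued semialgebraic function of $R$ is bounded by a power of $R$ for large $R$.

Let $F_w$ consist of the points of the upper half-plane whose angles lie in $\Pi_w$, together with their conjugates. With closures taken in $\mathbb C$, define
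\[
K=\operatorname{cl}F_0\cup\{0\},\qquad K'=\bigcup_{w\ne0}\operatorname{cl}F_w\ \cup\ (\{1\}\setminus K).
\]

Suppose that $\lambda$ tends from above to a real number $\lambda_0\notin\{0,1\}$. Two of its angles tend to $0$, and by \eqref{sines} their ratio has a positive finite limit determined by $\lambda_0$. Thus $(a,b,c)$ approaches a vertex of $\Delta$ tangentially to a fixed ray that points into the interior. We call it the \emph{ray of $\lambda_0$}. Conversely, if the angles approach the vertex along this ray, then $\lambda\to\lambda_0$.

\begin{Lemma}\label{sep}
The sets $K$ and $K'$ are closed, semialgebraic and disjoint. If $\cI=\emptyset$, then $K$ is bounded.
\end{Lemma}

\begin{proof}
We begin with three observations.

(1) \emph{A point of $\Delta$ with $0<b<\pi$ lies in at most one $\Pi_w$.} Indeed, $I_0(b)$ has length less than $\pi$. As $\theta_0$ varies in it, $\theta_k$ varies in an interval of the same length. The translates of $I_k(b)$ by $2\pi\mathbb Z$ are at distance at least $\pi$ from each other, so at most one of them is met.

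(2) \emph{Only $\Pi_0$ meets the open side $a=0$.} There $\theta_k\in[0,\pi]$ and $I_k(b)\subset(-\pi,2\pi)$, so $w_k=0$.

(3) \emph{At most one $F_w$ meets the disc $|\lambda-1|<1$.} In the upper half of the disc $b<c$, so $\pi-m_ka-2b\in(0,\pi)$. The number $y_k=\theta_k-2\pi w_k-b$ lies in $[-\pi,0]$ or $[0,\pi]$, according to $\varepsilon_k$. Hence
\[
y_{k-1}+y_k=(\pi-m_ka-2b)-2\pi(w_{k-1}+w_k)
\]
lies in an interval of length $2\pi$, with endpoints in $\pi\mathbb Z$, that depends only on the signs. This determines $w_{k-1}+w_k$ for every $k$, and so it determines $w$.

By (1), the upper halves of the nonempty $F_w$ are finitely many disjoint, connected, relatively closed sets. They are therefore the components of the set of free points in the upper half-plane, which is semialgebraic by \eqref{free}. So $K$ and $K'$ are semialgebraic. They are closed, and they have no common nonreal point. By (3), they do not both contain $1$.

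For the other real points we use an elementary fact. If points of a closed convex polygon converge to a point $V$ from a limiting direction, then the polygon contains a segment issuing from $V$ in that direction. Thus, if a real $\lambda_0\notin\{0,1\}$ lies in $\operatorname{cl}F_w$, then $\Pi_w$ contains an initial segment of the ray of $\lambda_0$. By (1) this holds for at most one $w$.

Next, suppose that points of $F_w$ tend to $0$. Then $a\to0$, and a subsequence of the angle triples converges to a point of the side $a=0$. If this point is a vertex, then $a/b\to0$ or $a/c\to0$ by \eqref{sines}, according as $b$ or $c$ vanishes there. The limiting direction is then along that side. In either case $\Pi_w$ meets the open side $a=0$, so $w=0$ by (2). This proves $K\cap K'=\emptyset$.

Finally, if points of $F_0$ tend to $\infty$, the same argument with $c$ in place of $a$ shows that $\Pi_0$ meets the open side $c=0$. Then $\cI\ne\emptyset$ by Lemma~\ref{sides}.
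\end{proof}

Call a problem \emph{scalar} if all its blocks have order one. Let $\Sigma(\kappa)$ be the set of eigenvalues of $\cT$ over all scalar problems satisfying \eqref{norm}. This set increases with $\kappa$, and the relation $\lambda\in\Sigma(\kappa)$ is semialgebraic.

\begin{Lemma}\label{real}
Every $\lambda_0\notin K\cup K'$ has a neighborhood contained in $\Sigma(\kappa)$ for some $\kappa$. Consequently, every compact set disjoint from $K\cup K'$ is contained in some $\Sigma(\kappa)$.
\end{Lemma}

\begin{proof}
Note that $\lambda_0\notin\{0,1\}$ and that $\lambda_0$ is not a limit of free points. Take positive weights $s_k$ ($k\in J$) and $t_k$ ($0\le k\le N$), and put $s_k=0$ for $k\notin J$. Define
\begin{equation}\label{z}
z_0=s_0-\varepsilon_0\lambda t_0,\qquad z_k=s_k-\varepsilon_k\lambda t_k+\nu_k\bar z_{k-1}.
\end{equation}
Suppose that $z_N=0$ and $z_k\ne0$ for $k<N$. Consider the scalar problem with
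\begin{equation}\label{data}
A_k=\frac{s_k}{t_k},\qquad B_k^2=\frac{|z_{k-1}|^2}{|\mu|^{2u_k}t_{k-1}t_k}.
\end{equation}
Since $\nu_k=\mu^{m_k}|\mu|^{-2u_k}$, the numbers $d_k=z_k/t_k$ satisfy
\begin{equation}\label{pivots}
d_0=A_0-\varepsilon_0\lambda,\qquad d_k=A_k-\varepsilon_k\lambda+\mu^{m_k}B_k^2/d_{k-1}.
\end{equation}
So the numbers $(-1)^kd_k$ are the pivots of the tridiagonal matrix $\cA-\lambda\cQ$. The last one vanishes, and $\lambda$ is an eigenvalue. It suffices to choose such weights continuously for $\lambda$ near $\lambda_0$. Then \eqref{data} satisfies \eqref{norm} with a single $\kappa$ on a smaller neighborhood.

List the positive weights as $\tau_i$, and write $z_N=\sum_i\tau_ig_i(\lambda)$. Each $g_i$ is, up to sign, a product of integer powers of $\lambda,\bar\lambda,\mu,\bar\mu$. By \eqref{omega} and \eqref{z},
\[
\Re(\omega_Nz_N)=\sum_k\bigl(s_k\Re(\omega_k)-\varepsilon_kt_k\Re(\lambda\omega_k)\bigr).
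\]
Hence a nonreal $\lambda$ is free if and only if all $g_i(\lambda)$ lie in a closed half-plane whose boundary passes through $0$. The $g_i$ are smooth near $\lambda_0$ and real on the real axis. Therefore
\[
G_i(\lambda)=\bigl(\Re(g_i(\lambda)),\ \Im(g_i(\lambda))/\Im(\lambda)\bigr)\in\R^2
\]
extends continuously to a full neighborhood of $\lambda_0$.

We claim that no $(\xi,\eta)\ne0$ has a nonnegative inner product with all $G_i(\lambda_0)$. For nonreal $\lambda_0$ this says that $\lambda_0$ is not free.

Let $\lambda_0$ be real. Then $G_i(\lambda_0)=g_i(\lambda_0)(1,\psi_i)$, where $g_i(\lambda_0)\neq0$ and $\psi_i$ is the derivative of $\arg g_i(\lambda_0+iy)$ at $y=0$. Let $\lambda(h)$ be the point whose angles are given by the first order Taylor polynomial in $h$ of the angles of $\lambda_0+ih$. These angles lie on the ray of $\lambda_0$, so $\lambda(h)\to\lambda_0$ as $h\downarrow0$. Since $\arg g_i$ is an affine function of $(a,b)$, the number $g_i(\lambda(h))$ is a positive multiple of $g_i(\lambda_0)e^{i\psi_ih}$.

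Suppose now that $g_i(\lambda_0)(\xi+\eta\psi_i)\ge0$ for all $i$. If $\eta=0$, then $\xi\,\Re(g_i(\lambda(h)))>0$ for small $h$. If $\eta\ne0$, then $\eta\,\Im(e^{ih\xi/\eta}g_i(\lambda(h)))$ is a positive multiple of
\[
\eta\,g_i(\lambda_0)\sin\bigl((\psi_i+\xi/\eta)h\bigr),
\]
which is nonnegative for small $h>0$. In both cases $\lambda(h)$ is free for small $h$, a contradiction. This proves the claim.

By the claim, $0$ is an interior point of the convex hull of the $G_i(\lambda_0)$. So $\sum_i\tau_iG_i(\lambda_0)=0$ for some strictly positive weights.

The two vectors $G_i(\lambda_0)$ that belong to $s_0$ and $t_0$ are linearly independent. Indeed, the quotient of the corresponding $g_i$ is $-\varepsilon_0\lambda$ or $-\varepsilon_0\bar\lambda$. This quotient is nonreal if $\lambda_0$ is nonreal, and the two $\psi_i$ differ by $\pm1/\lambda_0$ if $\lambda_0$ is real. Near the given solution, the equation $\sum_i\tau_iG_i(\lambda)=0$ therefore determines $s_0,t_0>0$ as continuous functions of $\lambda$ and the other weights. This equation implies $z_N=0$.

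Finally, solve \eqref{z} backwards from $z_N=0$. At $\lambda_0$, each $z_k$ with $k<N$ is then a nonconstant affine function of $t_N$. After a small change of $t_N$, all these $z_k$ are nonzero at $\lambda_0$, and hence near $\lambda_0$.
\end{proof}

The passage from eigenvalues to residuals uses the duality argument known for normal matrices \cite{GG,Jou}.

\begin{Lemma}\label{dual}
Let $\Gamma\ne\emptyset$ be compact. Suppose that each of its points is an eigenvalue of a problem in $\cC(\kappa)$ of order at most $n$. For every $j$ there are a direct sum of these problems, of order at most $2n(j+1)$, and a real unit vector $r_0$ such that
\[
\|r_j\|=\min_{q\in\mathbb P_j}\max_{\lambda\in\Gamma}|q(\lambda)| .
\]
\end{Lemma}

\begin{proof}
Let $q_*$ attain the minimum. Consider the gradients of $q\mapsto|q(\lambda)|^2$ at $q_*$, for those $\lambda\in\Gamma$ where $|q_*|$ is maximal. By optimality, their convex hull in $\R^j$ contains $0$. By Carath\'eodory's theorem, there are at most $j+1$ such points $\lambda_i$ and convex weights $\tau_i$ for which $q_*$ minimizes the convex function $\sum_i\tau_i|q(\lambda_i)|^2$.

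For each $i$ take two copies of a problem with eigenvalue $\lambda_i$ and unit eigenvector $x_i$. Give them the initial residuals $\sqrt{\tau_i}\,\Re(x_i)$ and $\sqrt{\tau_i}\,\Im(x_i)$. The blockwise direct sum belongs to $\cC(\kappa)$, and $\|q(\cT)r_0\|^2=\sum_i\tau_i|q(\lambda_i)|^2$ for every real polynomial $q$.
\end{proof}

Together with Theorem~\ref{upper}, the next result completes the proof of Theorem~\ref{main}.

\begin{Theorem}\label{lower}
The lower bounds in parts (I) and (II) of Theorem~\ref{main} hold, and so does part (III).
\end{Theorem}

\begin{proof}
For $R\ge6$ define
\[
\delta(R)=\min\Bigl\{R^{-2},\ \tfrac12\operatorname{dist}\bigl(K\cap\{|\lambda|\le4R\},K'\bigr)\Bigr\},
\]
where the distance to the empty set is infinite. By Lemma~\ref{sep}, $\delta(R)>0$. Put
\[
\Omega_R=\{\lambda:\operatorname{dist}(\lambda,K)<\delta(R)\},\qquad
\Gamma_R=\{\lambda:|\lambda|\le3R,\ \operatorname{dist}(\lambda,K)=\delta(R)\}.
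\]
The compact set $\Gamma_R$ is disjoint from $K\cup K'$. By Lemma~\ref{real}, the number $\inf\{\kappa\ge1:\Gamma_R\subset\Sigma(\kappa)\}$ is finite. It is a semialgebraic function of $R$, so
\begin{equation}\label{growth}
\Gamma_R\subset\Sigma(R^C)\qquad\text{for all large }R.
\end{equation}

\textbf{Type I.} Take $A_0=\mathrm{diag}(e,1)$, $B_1=(0\ \ 1)$, all other $B_k=1$ and all other $A_k=0$. For $e\in[1/\kappa,\kappa]$, this problem is in $\cC(\kappa)$ and has the eigenvalue $\varepsilon_0e$. Lemma~\ref{dual} and the extremal property of Chebyshev polynomials give a problem with $\|r_j\|\ge\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^j\|r_0\|$. Hence $W(\kappa)\ge\kappa/C$.

\textbf{Type II.} We first show that $K$ is thin near $0$ or near $\infty$.

If (P) fails, the polygon $\Pi_0$ meets $a=0$ only at $O$, so $|b-\pi/2|\le Ca$ on $\Pi_0$. By \eqref{sines}, $a\le C|\lambda|$ for $|\lambda|\le1/2$. Thus $|\Re(\lambda)|\le C|\lambda|^2$ on $K\cap\{|\lambda|\le1/2\}$. In this case put $\rho=1/R$.

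Otherwise $\cI=\{p\}$. By convexity, $\Pi_0$ meets the closed side $c=0$ in a single point, with $b=b_\infty:=\pi-\pi/p$. So $|b-b_\infty|\le Cc$ on $\Pi_0$. By \eqref{sines}, $c\le C/|\lambda|$ for $|\lambda|\ge2$. Thus $K$ lies within distance $C$ of the two lines $\R e^{\pm ib_\infty}$. In this case put $\rho=R$.

In both cases, $\Omega_R\cap\{|\lambda|\le2\rho\}$ is covered by two strips of width at most $C\rho/R$. Hence there is a constant $C_1$ such that every disc of radius $h=C_1\rho/R$ contained in $\{|\lambda|\le2\rho\}$ has at most half of its area in $\Omega_R$.

We have also shown that $K\ne\mathbb C$. Since $\mathbb C$ is connected, Lemma~\ref{sep} implies $K\cup K'\ne\mathbb C$. By Lemma~\ref{real}, some fixed closed disc $D$ lies in $\Sigma(\kappa)$ for all large $\kappa$.

Let $\kappa=R^C$ be large, with $C$ from \eqref{growth}, and let $j=W(\kappa)$. By Lemma~\ref{dual} there is $q\in\mathbb P_j$ with $|q|\le1/2$ on $\Gamma_R\cup D$. On $|\lambda|<3R$ define
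\[
U=\max\{0,\log|2q|\}\ \text{ in }\Omega_R,\qquad U=0\ \text{ elsewhere}.
\]
This function is continuous and nonnegative. It is subharmonic in $\Omega_R$ and vanishes outside, so it is subharmonic in the whole disc. Moreover $U(0)=\log2$.

Put $M(r)=\max_{|\lambda|\le r}U(\lambda)$. The mean value inequality on discs of radius $h$ gives $M(r)\le\frac12M(r+h)$ whenever $r+h\le2\rho$. Consequently
\[
M(2R)\ge M(2\rho)\ge2^{\lfloor2R/C_1\rfloor}\log2 .
\]
On the other hand, $|2q|\le1$ on $D$. If $D$ has center $z_D$ and radius $r_D$, the maximum principle outside $D$ gives $|2q(\lambda)|\le(|\lambda-z_D|/r_D)^j$ there. So $M(2R)\le j\log(CR)$. Comparing the two bounds yields $j\ge\exp(R/C)$ for large $R$, which is the claim.

\textbf{Type III.} By Lemma~\ref{sep}, we can fix a large $R$ with $K\subset\{|\lambda|\le R\}$. Then $\Omega_R$ is a bounded open set that contains $0$, and its boundary lies in $\Gamma_R$. By the maximum principle, $\max_{\Gamma_R}|q|\ge1$ for every $j$ and every $q\in\mathbb P_j$. Now apply Lemma~\ref{dual} with $n=N+1$ and with $\kappa_0=R^C$ from \eqref{growth}.
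\end{proof}

\begin{Remark}
By Lemma~\ref{res}, the condition number of $\cT$ is at most $\kappa^C$ for all three types. The slow convergence in types II and III is therefore not caused by ill conditioning. Since GMRES is optimal, it affects every method whose residuals have the form $q(\cT)r_0$.
\end{Remark}

\section{Further results for double saddle point problems}\label{s5}
We return to \eqref{dsp}, so that $C$ again denotes a block of $\cA$. For $\cQ_2$, stagnation occurs with a small constant and with two of the three blocks exact.

\begin{Theorem}\label{Q2}
Let $0<\alpha\le\beta$. Consider all systems \eqref{dsp} with the preconditioner
\[
\cQ=\begin{pmatrix}A&B^T&0\\0&S&C^T\\0&0&-\widehat X\end{pmatrix},\qquad
\widehat X\text{ SPD},\quad\sigma(\widehat X^{-1}X)\subset[\alpha,\beta].
\]
If $[\alpha,\beta]$ contains $[3-2\sqrt2,\,3+2\sqrt2]$, then for every $j$ there are such a problem of order at most $6(j+1)$ and a real $r_0\ne0$ with $\|r_j\|=\|r_0\|$. Otherwise, GMRES in the norm of section~\ref{s2} halves the residual within a number of steps that depends only on $\alpha$ and $\beta$.
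\end{Theorem}

\begin{proof}
After the scaling of section~\ref{s2} we have $A=I$, $BB^T=I$ and $\sigma(CC^T)\subset[\alpha,\beta]$. Use the singular vectors of $C$ as bases in the second and third blocks. Map the basis of the second block into the first by the isometry $B^T$, and complete it to an orthonormal basis. Then $\cT$ splits orthogonally into blocks of order $1$, $2$ and $3$.

The blocks of order $1$ and $2$ are fixed matrices with spectra $\{1\}$ and $\{1,-1\}$. There is one block $\cT_\chi$ of order $3$ for each eigenvalue $\chi$ of $\widehat X^{-1}X$. For this block, \eqref{pivots} gives $d_0=1-\lambda$, $d_1=1+\lambda$ and $d_2=\lambda+\chi(1-\lambda)/(1+\lambda)$. Its characteristic polynomial is therefore
\[
(\lambda-1)\bigl(\lambda^2-(\chi-1)\lambda+\chi\bigr).
\]
The quadratic factor has discriminant $\chi^2-6\chi+1$ and takes the value $2$ at $\lambda=1$. For $\chi\in[3-2\sqrt2,3+2\sqrt2]$, its roots lie on the circle $|\lambda-1|=\sqrt2$ and have real part $(\chi-1)/2$. They sweep out the whole circle, which encloses $0$. The first assertion follows from the maximum principle and Lemma~\ref{dual}.

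For the other values of $\chi>0$, the roots are real and nonzero. In the second case, the set of all possible eigenvalues is thus compact and does not contain $0$. It lies in the union of the real axis and the circle, and it misses an arc of the circle. Hence a fixed path joins $0$ to $\infty$ at positive distance from this set. The blocks form a compact family, so $\|\cT\|$ is uniformly bounded, and so is the resolvent near this path. Lemma~\ref{chain} gives the second assertion.
\end{proof}

\begin{Remark}
Specially constructed matrices are not needed. Take any sequence of problems as in Theorem~\ref{Q2} along which $\sigma(\widehat X^{-1}X)$ becomes dense in $[3-2\sqrt2,3+2\sqrt2]$. Then $\sup_{r_0}\|r_j\|/\|r_0\|\to1$ for each fixed $j$. Indeed, these problems contain direct summands that converge to the stagnating example. In that example $\cT r_0,\dots,\cT^jr_0$ are linearly independent, since otherwise $r_j=0$. So $\|r_j\|$ depends continuously on $\cT$ there.
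\end{Remark}

\noindent\textbf{Check of Lemmas \ref{res} and \ref{real}.}
For $\cQ_2$, equation \eqref{theta} gives $\theta_2=\theta_0$, and \eqref{poly} forces $\theta_0=b$ and $\theta_1=c\ge b$. The free points are thus the nonreal points of the disc $|\lambda-1|\le1$. On the other hand, the scalar problem with $A_0=1$, $B_1^2=\gamma$ and $B_2^2=\chi$ has the quadratic factor $\lambda^2-(\chi-\gamma)\lambda+\chi$. As $\chi$ varies, its roots cover the circle $|\lambda-1|=\sqrt{1+\gamma}$. These circles fill exactly the exterior of the disc, as the two lemmas predict.

\medskip
The constraint preconditioners $\cQ_4$ and $\cQ_5$ of \cite{BBMH} keep $B$ on both sides of the diagonal and are not covered by Theorem~\ref{main}. Their factorized inexact versions can stagnate as well.

\begin{Example}\label{constraint}
Let $\tilde S=B\widehat A^{-1}B^T$ and
\[
\cQ=\begin{pmatrix}\widehat A&B^T&0\\B&\tilde S-\hS&0\\0&tC&\pm\widehat X\end{pmatrix},\qquad t\in\{0,1\}.
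\]
Take $\widehat A=\hS=I_2$, $\widehat X=1$, $A=eI_2$, $B=2I_2$ and $C=(0\ \ 1)$, with $e\in[4/3,4]$. Then \eqref{equiv} holds with $\kappa=4$. The first coordinates of $x$ and $y$ decouple from the rest, and they contribute the factor
\[
\det\begin{pmatrix}e-\lambda&2(1-\lambda)\\2(1-\lambda)&-3\lambda\end{pmatrix}=-\bigl(\lambda^2+(3e-8)\lambda+4\bigr)
\]
to $\det(\cA-\lambda\cQ)$. As $e$ varies, the roots cover the circle $|\lambda|=2$. The proof of Lemma~\ref{dual} uses only direct sums, so it gives complete stagnation for any prescribed number of steps. Deleting the third block shows the same for the inexact block $LDU$ preconditioner of a classical saddle point system.
\end{Example}

\section{Conclusions}\label{s6}
We have classified the block preconditioners for symmetric block tridiagonal saddle point matrices that use arbitrary signs and keep each coupling block at most once. Under spectral equivalence alone, and for large $\kappa$, the worst-case GMRES iteration count is polynomial in $\kappa$, exponential in a power of $\kappa$, or infinite. Condition (P) and the inequalities \eqref{LP} decide the case. Fast termination of the exact preconditioner does not imply the polynomial case, and positive stability is not necessary for it.

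These are worst-case statements for fixed linear block approximations. A pattern of type II or III may work well when the blocks are more accurate or suitably scaled, as the second part of Theorem~\ref{Q2} shows. We have not determined the best exponents in Theorem~\ref{main} or their dependence on $N$. It also remains to classify the factorized preconditioners that keep coupling blocks on both sides of the diagonal. They include the SPD preconditioner of \cite{PP} and those of Example~\ref{constraint}.

\end{document}
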